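# NECESSARY OPTIMALITY CONDITIONS AT ALMOST EVERY PARETO VALUE FOR LIPSCHITZ MAPPINGS WITH ROUND VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule of Dien and Gadhi for Lipschitz set-valued problems rests on a closedness assumption, the Cl-property, and is false without it. We prove that the rule nevertheless holds, in Kuhn–Tucker form and with no constraint qualification, for almost every right-hand side and at almost every weak local Pareto value. The decision space is a separable Banach space, and the values are finite-dimensional compact convex sets. At the solution they must be round, that is, have an inscribed and a circumscribed ball at each boundary point. Products of round sets, ordered by product cones, are allowed. Examples show that the two balls, separability and the exceptional set are all needed.

**2020 Mathematics Subject Classification:** Primary 90C29; Secondary 49J52, 49J53, 90C46.

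**Key words and phrases:** Multiobjective optimization, support function, Cl-property, generic optimality conditions, semi-infinite programming.

## 1. INTRODUCTION

A mapping with closed convex values is determined by its support function. One would therefore like to express optimality in a set-valued problem by saying that a single scalar function, built from support functions, has a critical point. This approach goes back to Dien [5, 6] and was pursued in [1, 10], among other papers.

We study the family of problems

$$(P_w):\quad \begin{cases}\min F(x),\\ \text{subject to } (G(x)-w)\cap -Z^+\neq\emptyset ,\end{cases}$$

where $F$ and $G$ are locally Lipschitz, with convex values in finite-dimensional spaces $Y$ and $Z$ ordered by cones $Y^+$ and $Z^+$. At a weak local Pareto minimal point $(x,y)$, Gadhi [10] obtains multipliers $(y^*,z^*)\ne0$ that support $F(x)$ and $G(x)$ and satisfy

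$$0\in\partial C_F(y^*,\cdot)(x)+\partial C_G(z^*,\cdot)(x).$$

Here $C_F,C_G$ are the support functions and $\partial$ is Clarke's generalized gradient. He assumes Dien's *Cl-property*, which asks that $(y^*,x)\mapsto\partial C_F(y^*,\cdot)(x)$ have a sequentially closed graph, and likewise for $G$. A further regularity condition is needed for $y^*\neq0$.

The Lipschitz condition does not imply the Cl-property. In its absence one can use coderivatives [14], or generalized gradients of $C_F$ in both variables; see [15] for the relation between the two. One can also use the relaxed partial gradients of [3, Section 2.8]. These objects collect information from multipliers near $y^*$. They do not say that $x$ is critical for any one function $C_F(y^*,\cdot)$, and Example 3.1 shows that it need not be.

Our main result, Theorem 2, says that such failures are negligible when the values have positive and finite curvature. Let the decision space be separable and the values compact. For almost every $w$ and almost every weak local Pareto value of $(P_w)$, the rule holds with $y^*\neq0$ at *every* corresponding solution $x$ for which $F(x)$ and $G(x)$ are round. Nothing is assumed about the dependence on $x$ beyond the Lipschitz condition. For a scalar objective, only the exceptional set of right-hand sides remains.

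Generic optimality conditions are known for smooth data [16] and semialgebraic data [7], where Sard-type theorems are available. For single-valued Lipschitz inequality constraints, normality for almost every right-hand side is due to Clarke [2]. In that case the Cl-property is automatic. We know of no earlier generic result that dispenses with it, and it may fail above every Pareto value (Remark 3.1). Theorem 2 does not contain the theorem of [10], which has no exceptional set and allows arbitrary convex values. Without the Cl-property, Examples 3.1–3.3 rule out both of these features.

The proof uses a scalarization of the type in [11] and a second-order blow-up of its value function. When several set-valued mappings are present, the blow-up takes place on thin boxes whose orientation is given by the multipliers. The main step is to show that these boxes satisfy a density theorem. A sandwich argument then shows that the multipliers of neighbouring solutions cannot share a direction of improvement.

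Section 2 contains the definitions and the analytic tools. The optimality conditions and the examples are in Section 3. Section 4 treats semi-infinite programs and discrete-time inclusions.

## 2. PRELIMINARIES

Throughout, $X$ is a separable Banach space, $Y$ and $Z$ are Euclidean spaces, and $m=\dim Y\ge1$. We write $\mathbb B$ for the closed unit ball, $|A|$ for Lebesgue measure and $\mathcal H^j$ for Hausdorff measure. The cones $Y^+$ and $Z^+$ are closed and convex, and $\operatorname{Int}Y^+\ne\emptyset$. The case $Z^+=\{0\}$ is allowed. The negative polar of a cone $K$ is $K^\circ$.

Set-valued mappings are defined on an open subset of $X$, have nonempty compact convex values, and are locally Lipschitz for the Hausdorff distance. We put

$$C_F(y^*,x)=\max_{y\in F(x)}\langle y^*,y\rangle .$$

A pair $(x,y)$, with $x$ feasible and $y\in F(x)$, is a *weak local Pareto minimal point* if $F(x')\cap(y-\operatorname{Int}Y^+)=\emptyset$ for all feasible $x'$ near $x$. We then call $y$ a weak local Pareto value.

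If $f$ is locally Lipschitz and $0\notin\partial f(x)$, then by the definition of $\partial f$ there are $v$ and $\delta>0$ such that

$$f(x'+tv)\ge f(x')+\delta t\qquad\text{for all } x' \text{ near } x \text{ and } 0\le t\le\delta. \tag{1}$$

The vector $v$ can be taken from any prescribed dense subset of the unit ball.

We use the theorems of Rademacher and Lusin, the area and coarea formulas, and Alexandrov's theorem that a concave function on $\mathbb R^d$ has a second-order expansion almost everywhere. We also use that the projection to $\mathbb R^n$ of a Borel subset of $\mathbb R^n\times X$ is Lebesgue measurable. See [8, 9].

**Definition 2.1.** A compact convex set $S$ is *round* if for each boundary point $z$ there are a unit vector $\nu$ and numbers $0<r\le R$ with

$$z-r\nu+r\mathbb B\subset S\subset z-R\nu+R\mathbb B .$$

A convex function $c:\mathbb R^d\to\mathbb R$ is *elliptic* if for each $p$ there are $\xi$ and $0<a\le a'$ with

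$$a|q-p|^2\le c(q)-c(p)-\langle\xi,q-p\rangle\le a'|q-p|^2\qquad\text{for } q \text{ near } p.$$

No uniformity of the constants is required. The vector $\nu$ is the unique outer unit normal at $z$. Convex bodies with $C^2$ boundary of positive curvature are round, and so are nondegenerate compact intervals of $\mathbb R$.

**Proposition 2.1.** *If $S$ is round and $|e|=1$, then $c(q)=\max_{z\in S}\langle q-e,z\rangle$ is elliptic on $e^\perp$.*

*Proof.* Given $p\in e^\perp$, let $z\in S$ have outer normal $\nu=(p-e)/|p-e|$. Then $c(q)-\langle q-e,z\rangle$ lies between $r$ and $R$ times $|q-e|-\langle q-e,\nu\rangle$. The last expression is the first-order Taylor remainder at $p$ of $\sqrt{1+|q|^2}$, whose Hessian is positive definite. □

The next statement is a special case of the sandwich theorem of Lewis and Ralph [12], which is equivalent to a mean value inequality of Clarke and Ledyaev [4]. We include the short proof.

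**Proposition 2.2** ([12]). *Let $D\subset\mathbb R^d$ be compact and convex, with $0\in D$. Let $\phi\in C^1(\mathbb R^d)$, $\phi(0)=0$, and let $\ell:\mathbb R^d\to\mathbb R$ be convex with $\ell\ge\phi$. Then there is $\bar h\in D$ such that $\langle\nabla\phi(\bar h),h\rangle\le\ell(h)$ for all $h\in D$.*

*Proof.* The function $g(t)=\min_{h\in D}[t\ell(h)-\phi(th)]$ is Lipschitz on $[0,1]$, and $g(0)=0\le g(1)$. Hence $g'(t)\ge0$ for some $t\in(0,1)$. Let $h_t$ attain the minimum, and put $\bar h=th_t$ and $\xi=\nabla\phi(\bar h)$. Then $g'(t)=\ell(h_t)-\langle\xi,h_t\rangle$. By the first-order condition, $h_t$ minimizes the convex function $\ell-\langle\xi,\cdot\rangle$ on $D$. □

**Proposition 2.3.** *Let $\Phi:Y\times Z\to\mathbb R$ be Lipschitz, with $\Phi(\alpha+te)=\Phi(\alpha)-t$ for a fixed vector $e$ and all $\alpha,t$. Let $N$ be a null set with $N+\mathbb Re=N$. Then, for almost every $w$ and $\mathcal H^{m-1}$-almost every $y$ with $\Phi(y,w)=0$, the point $(y,w)$ is outside $N$, the function $\Phi$ is differentiable there, and $\nabla_y\Phi(y,w)\neq0$.*

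*Proof.* We may enlarge $N$ so that it is Borel and contains the points of nondifferentiability. The hypersurface $\Sigma=\{\Phi=0\}$ is the image of $e^\perp$ under the bi-Lipschitz map $a\mapsto a+\Phi(a)e$. Thus $\Sigma\cap N$ has surface measure zero.

At a point of $\Sigma\setminus N$ where $\nabla_y\Phi=0$, the tangent plane is $Y\times(\nabla_w\Phi)^\perp$, which does not project onto $Z$. So the Jacobian of the projection $\Sigma\to Z$ has integral zero over the set of all excluded points. The coarea formula [9, 3.2.22] gives the assertion. □

We turn to the main analytic tool. Let $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$, where $d_i=0$ is allowed. Points of $\mathbb R^d\times\mathbb R^k$ are written $\alpha=(s^\alpha,\tau^\alpha)$. For $p,h\in\mathbb R^d$ we put

$$p\cdot h=(\langle p_1,h_1\rangle,\dots,\langle p_k,h_k\rangle)\in\mathbb R^k .$$

**Proposition 2.4.** *Let $\Phi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ be Lipschitz and nonincreasing in each $\tau_i$. Let $A$ be a compact set of positive measure, and let $\alpha\mapsto(\lambda^\alpha,p^\alpha)\in\mathbb R^k\times\mathbb R^d$ be continuous on $A$, with $\lambda_i^\alpha>0$ whenever $d_i>0$. Suppose that $\Phi$ is differentiable at each $\alpha\in A$, with $\nabla_{s_i}\Phi(\alpha)=\lambda_i^\alpha p_i^\alpha$ and $\nabla_\tau\Phi(\alpha)=-\lambda^\alpha$. Suppose also that, for some $b>0$, all $\alpha\in A$ and all $(s,\tau)$,*

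$$\Phi(s,\tau)\le\Phi(\alpha)+\max_i\big[\langle p_i^\alpha,s_i-s_i^\alpha\rangle+b|s_i-s_i^\alpha|^2-(\tau_i-\tau_i^\alpha)\big]. \tag{2}$$

*Then there are $\alpha\in A$, $r_n\downarrow0$ and $\phi\in C^1(\mathbb R^d)$, $\phi(0)=0$, with the following property. Every $(h,\sigma)\in\mathbb R^d\times\mathbb R^k$ is the limit of a sequence $(h^n,\sigma^n)$ such that*

$$\beta_n=(s^\alpha+r_nh^n,\ \tau^\alpha+r_n\,p^\alpha\cdot h^n+r_n^2\sigma^n)\in A$$

*and*

$$\frac{\Phi(\beta_n)-\Phi(\alpha)}{r_n^2}\to\phi(h)-\langle\lambda^\alpha,\sigma\rangle,\qquad \lambda_i^\alpha\,\frac{p_i^{\beta_n}-p_i^\alpha}{r_n}\to\nabla_{h_i}\phi(h). \tag{3}$$

*Proof.* Let $\mathbf e_i$ be the unit vector of the $\tau_i$-axis. By differentiability, after replacing $A$ by a compact subset of positive measure, there is $c>0$ such that

$$\Phi(\gamma-t\mathbf e_i)\ge\Phi(\gamma)+ct\qquad(\gamma\in A,\ 0\le t\le c,\ d_i>0). \tag{4}$$

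By monotonicity, $\Phi(\gamma-t\mathbf e_i)>\Phi(\gamma)$ then holds for all $t>0$.

*Step 1: a lower estimate in each block.* Fix $i$ with $d_i>0$. Call two points of $A$ *$i$-equivalent* if they have the same value of $\Phi$ and the same coordinates $(s_j,\tau_j)$ for all $j\ne i$. We claim that almost every $\alpha\in A$ has the following property for some integer $M$: for each $h\in\mathbb R^{d_i}$ with $|h|\le1/M$ there is an $i$-equivalent $\gamma\in A$ such that $u=s_i^\gamma-s_i^\alpha$ satisfies

$$|u-h|\le\tfrac14|h|,\qquad \tau_i^\gamma\ge\tau_i^\alpha+\langle p_i^\alpha,u\rangle-M|h|^2. \tag{5}$$

Let $\Theta$ be the map that replaces the coordinate $\tau_i$ by $\Phi$. It is Lipschitz and injective on $A$, and its Jacobian on $A$ has modulus $\lambda_i>0$. The equivalence classes correspond to the slices of $\Theta(A)$ parallel to $\mathbb R^{d_i}$. For equivalent $\alpha$ and $\gamma$,

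$$\tau_i^\gamma\le\tau_i^\alpha+\langle p_i^\alpha,s_i^\gamma-s_i^\alpha\rangle+b|s_i^\gamma-s_i^\alpha|^2.$$

Indeed, if the left side exceeded the right by $t>0$, then (2) would give $\Phi(\gamma-t\mathbf e_i)\le\Phi(\alpha)=\Phi(\gamma)$.

On a fixed class we therefore have $\tau_i=W(s_i)$, where $W$ is the infimum of these paraboloids over the class. The function $W-b|\cdot|^2$ is finite and concave, and $\nabla W(s_i^\alpha)=p_i^\alpha$ whenever the gradient exists. By Alexandrov's theorem and Lebesgue's density theorem, the claimed property holds at almost every point of each slice.

For fixed $M$, the set of points with the property is closed, because $A$ is compact and $p$ is continuous. The remaining points thus form a Borel set. Its image under $\Theta$ is null by Fubini's theorem, so it is null by the area formula. This proves the claim.

Choose $M$ and a compact set $A'\subset A$ of positive measure whose points have the property for every $i$ with $d_i>0$.

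*Step 2: regularity of $p$.* Put

$$\rho(\alpha,\beta)=\max\big\{|s^\beta-s^\alpha|,\ |\tau^\beta-\tau^\alpha-p^\alpha\cdot(s^\beta-s^\alpha)|^{1/2}\big\}.$$

We show that, for some $C$,

$$|p^\beta-p^\alpha|\le C\rho(\alpha,\beta)\qquad(\alpha,\beta\in A'). \tag{6}$$

Write $\rho=\rho(\alpha,\beta)$, and suppose that $\theta=\max_j|p_j^\beta-p_j^\alpha|>0$ is attained at $j=i$. Since $p$ is bounded, we can fix $\varepsilon>0$, independent of $\alpha$ and $\beta$, such that

$$\varepsilon\theta\le1/M,\qquad \varepsilon\theta^2\le c,\qquad (8b+M)\varepsilon\le\tfrac14 .$$

Apply (5) at $\alpha$ with $h=-\varepsilon(p_i^\beta-p_i^\alpha)$. The resulting $\gamma$ satisfies $|u|\le2\varepsilon\theta$ and $\langle p_i^\beta-p_i^\alpha,u\rangle\le-\frac34\varepsilon\theta^2$.

Let $t=\varepsilon\theta^2/2$, and use (2), based at $\beta$, at the point $\gamma-t\mathbf e_i$. The terms with $j\ne i$ are at most $(1+b)\rho^2+\theta\rho$. The $i$-th term is at most

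$$(1+2b)\rho^2+\theta\rho-\tfrac34\varepsilon\theta^2+(8b+M)\varepsilon^2\theta^2+t\le(1+2b)\rho^2+\theta\rho .$$

Moreover $\Phi(\beta)\le\Phi(\alpha)+(1+b)\rho^2$ by (2), and $\Phi(\gamma)=\Phi(\alpha)$. Together with (4), this gives

$$\tfrac12c\varepsilon\theta^2\le(2+3b)\rho^2+\theta\rho ,$$

and (6) follows.

*Step 3: density.* For $\alpha\in A'$ let $B(\alpha,r)=\{\beta:\rho(\alpha,\beta)\le r\}$. These boxes are compact, shrink to $\alpha$, and have volume equal to a constant times $r^{d+2k}$.

Suppose that $\alpha,\beta\in A'$ and that $B(\alpha,r)$ meets $B(\beta,r)$. Comparing both centres with a common point and using (6), we get $\rho(\alpha,\beta)^2\le4r^2+Cr\rho(\alpha,\beta)$. Hence

$$\beta\in B(\alpha,(C+2)r). \tag{7}$$

Vitali's argument now applies, as it does for the non-isotropic balls of [17, Chapter I]. Fix $\eta\in(0,1)$. Let $S$ be the set of points of $A'$ that are centres of arbitrarily small boxes $B$ with $|A'\cap B|<(1-\eta)|B|$, and let $O\supset S$ be bounded and open. From the boxes of this kind contained in $O$, select disjoint ones $B(\alpha_j,t_j)$ successively, with $t_j$ more than half the supremum of the radii still available. Their volumes are summable.

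A point of $S$ outside the first $J$ boxes is the centre of an available box. That box meets a later selected one, and the first such has more than half its radius. By (7), the point lies in $\bigcup_{j>J}B(\alpha_j,2(C+2)t_j)$, whose measure tends to zero with $J\to\infty$. So the selected boxes cover almost all of $S$, and the outer measure of $S$ is at most $(1-\eta)|O|$. Hence $S$ is null.

We can therefore fix $\alpha\in A'$ with $|A'\cap B(\alpha,r)|/|B(\alpha,r)|\to1$ as $r\downarrow0$.

*Step 4: blow-up.* Put

$$T_r(h,\sigma)=(s^\alpha+rh,\ \tau^\alpha+r\,p^\alpha\cdot h+r^2\sigma),\qquad A_r=T_r^{-1}(A'),$$

$$\Phi_r=r^{-2}(\Phi\circ T_r-\Phi(\alpha)),\qquad P_r=r^{-1}(p\circ T_r-p^\alpha)\ \text{ on } A_r .$$

By Step 3, $|K\setminus A_r|\to0$ for every ball $K$. For $\beta=T_r(h,\sigma)$ and $\gamma=T_r(h',\sigma')$ in $A'$,

$$\tau^\gamma-\tau^\beta-p^\beta\cdot(s^\gamma-s^\beta)=r^2\big[\sigma'-\sigma-P_r(h,\sigma)\cdot(h'-h)\big].$$

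Thus (6) shows that the $P_r$ are uniformly bounded and uniformly $\frac12$-Hölder on $K\cap A_r$. Then (2) shows that the $\Phi_r$ are uniformly Lipschitz there.

Extend these restrictions to $K$ with uniform constants. The Arzelà–Ascoli theorem and a diagonal argument give $r_n\downarrow0$ and continuous limits $P$ and $\Psi$ on the whole space, with $\Psi(0)=0$. The limits do not depend on the extensions, because the sets $A_r$ become dense.

Almost everywhere on $K\cap A_r$, the extension of $\Phi_r$ has the same gradient as $\Phi_r$, namely $((\lambda_i^\beta P_{r,i})_i,-\lambda^\beta)$ with $\beta=T_r(h,\sigma)$. So the gradients of the extensions converge boundedly in measure to $((\lambda_i^\alpha P_i)_i,-\lambda^\alpha)$. Hence $\Psi$ is of class $C^1$ with this gradient. In particular $\Psi(h,\sigma)=\phi(h)-\langle\lambda^\alpha,\sigma\rangle$, with $\nabla_{h_i}\phi=\lambda_i^\alpha P_i$. Any sequence $(h^n,\sigma^n)\in A_{r_n}$ converging to $(h,\sigma)$ satisfies (3). □

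## 3. OPTIMALITY CONDITIONS

We begin with an unconstrained minimax problem. Let $U\subset X$ be an open ball and let $Q_i\subset\mathbb R^{d_i}$, $i=1,\dots,k$, be nonempty compact convex sets. Let $c_i:U\times\mathbb R^{d_i}\to\mathbb R$ be convex in the second variable, with $c_i(\cdot,q)$ $\Lambda$-Lipschitz for every $q\in Q_i+\mathbb B$. Put

$$L_i(x,s_i)=\max_{q\in Q_i}\big[\langle q,s_i\rangle-c_i(x,q)\big]. \tag{8}$$

For $\alpha=(s,\tau)$ consider

$$(M_\alpha):\quad\begin{cases}\min\ \max_i\,[L_i(x,s_i)-\tau_i],\\ \text{subject to } x\in U.\end{cases}$$

Its infimal value $\Phi(\alpha)$ is finite, Lipschitz in $\alpha$, and nonincreasing in each $\tau_i$.

**Theorem 1.** *There is a null set $N\subset\mathbb R^d\times\mathbb R^k$, invariant under adding a common constant to all $\tau_i$, such that $\Phi$ is differentiable at each $\alpha\notin N$ and the following holds there.*

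*Let $x$ solve $(M_\alpha)$ and let all $c_i(x,\cdot)$ be elliptic. Then the maximum in (8) is attained at a unique point $p_i$, the vector $\lambda=-\nabla_\tau\Phi(\alpha)$ lies in the unit simplex,*

$$\nabla_{s_i}\Phi(\alpha)=\lambda_ip_i,\qquad\lambda_i\big(L_i(x,s_i)-\tau_i-\Phi(\alpha)\big)=0, \tag{9}$$

*and*

$$0\in\partial\Big(\sum_i\lambda_ic_i(\cdot,p_i)\Big)(x). \tag{10}$$

*Proof.* Let $\Phi$ be differentiable at $\alpha$, let $x$ be as in the statement, and let $p_i$ be a maximizer in (8). By ellipticity, convexity and compactness of $Q_i$, for all large $b$ we have

$$c_i(x,q)-c_i(x,p_i)-\langle s_i,q-p_i\rangle\ge\frac{|q-p_i|^2}{4b}\qquad(q\in Q_i), \tag{11}$$

$$c_i(x,p_i+u)+c_i(x,p_i-u)-2c_i(x,p_i)\le b|u|^2\qquad(|u|\le1/b). \tag{12}$$

By (11), $p_i$ is unique and

$$0\le L_i(x,s_i+h)-L_i(x,s_i)-\langle p_i,h\rangle\le b|h|^2\qquad\text{for all }h. \tag{13}$$

The convex function $(s',\tau')\mapsto\max_i[L_i(x,s_i')-\tau_i']$ touches $\Phi$ from above at $\alpha$. So $\nabla\Phi(\alpha)$ is one of its subgradients. This gives (9) and shows that $\lambda$ is in the simplex.

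Let $I=\{i:\lambda_i>0\}$. By (9), the points $p_i=p_i^\alpha$, $i\in I$, and the function

$$\mathcal L_\alpha=\sum_{i\in I}\lambda_i^\alpha c_i(\cdot,p_i^\alpha)$$

are determined by $\nabla\Phi(\alpha)$. Let $N$ consist of the points of nondifferentiability and the points at which (10) fails for some such $x$. It has the stated invariance. Suppose that it is not null.

*Step 1: uniform failure.* When (10) fails, (1) gives a ball $W\ni x$, a vector $v$ with $\|v\|\le1$, and $\delta>0$, such that $W+[0,\delta]v\subset U$ and

$$\mathcal L_\alpha(x'+tv)-\mathcal L_\alpha(x')\ge\delta t\qquad(x'\in W,\ 0\le t\le\delta). \tag{14}$$

Since $X$ is separable, countably many choices of $(I,b,W,v,\delta)$ suffice.

For one choice, consider the pairs $(\alpha,x)$ with the following properties:

- $\Phi$ is differentiable at $\alpha$, and $\lambda^\alpha$ is a point of the simplex with support $I$;
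- $x\in W$ solves $(M_\alpha)$;
- for $i\in I$, the point $p_i^\alpha$ lies in $Q_i$ and satisfies (11) and (12);
- (14) holds.

These pairs form a Borel set, so the corresponding points $\alpha$ form a measurable set. For some choice it has positive measure. By Lusin's theorem it contains a compact set $A$ of positive measure on which $\nabla\Phi$ is continuous.

By Fubini's theorem we can freeze the variables $s_i$, $i\notin I$, so that the slice of $A$ still has positive measure. From now on we work in this slice and regard these blocks as having $d_i=0$. Inequality (13) gives (2), so Proposition 2.4 applies. Let $\alpha=(s,\tau)$, $r_n$ and $\phi$ be as provided there. Write $\lambda=\lambda^\alpha$ and $p=p^\alpha$, and let $x\in W$ be a solution paired with $\alpha$.

*Step 2: a convex majorant of $\phi$.* Put $x_n=x+r_n^2v$ and

$$\ell_{i,n}(h_i)=r_n^{-2}\big[L_i(x_n,s_i+r_nh_i)-L_i(x,s_i)-r_n\langle p_i,h_i\rangle\big].$$

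These functions are convex, and $-\Lambda\le\ell_{i,n}(h_i)\le b|h_i|^2+\Lambda$ by (13). Along a subsequence they converge locally uniformly to convex functions $\ell_i$.

Let $\beta_n$ be as in Proposition 2.4. Testing $(M_{\beta_n})$ with $x_n$, and using $L_i(x,s_i)-\tau_i\le\Phi(\alpha)$, we obtain

$$r_n^{-2}\big(\Phi(\beta_n)-\Phi(\alpha)\big)\le\max_i\big[\ell_{i,n}(h_i^n)-\sigma_i^n\big].$$

Choose $\sigma_i=\ell_i(h_i)$ and let $n\to\infty$. By (3),

$$\phi(h)\le\sum_{i\in I}\lambda_i\ell_i(h_i)\qquad\text{for all }h. \tag{15}$$

*Step 3: choice of a neighbouring multiplier.* For $i\in I$ put

$$D_{i,n}(u)=r_n^{-2}\big[c_i(x_n,p_i+r_nu)-c_i(x,p_i+r_nu)\big].$$

Then $|D_{i,n}(u)|\le\Lambda$ whenever $p_i+r_nu\in Q_i+\mathbb B$. Let $\xi$ be a subgradient of $c_i(x,\cdot)$ at $p_i$. By (12), the convex functions

$$u\mapsto r_n^{-2}\big[c_i(x,p_i+r_nu)-c_i(x,p_i)-r_n\langle\xi,u\rangle\big]$$

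are uniformly bounded on each ball for large $n$. They remain convex and uniformly bounded when $D_{i,n}$ is added. Hence the $D_{i,n}$ are uniformly Lipschitz on each ball for large $n$.

Let $\kappa=b+\Lambda+\Lambda/\min_{i\in I}\lambda_i$. Choose $R\ge\max\{1,2\Lambda\}$ that is a Lipschitz constant of all $D_{i,n}$ on $(\kappa+1)\mathbb B$ for large $n$. Then

$$D_{i,n}(\pi)\le D_{i,n}(u)+R|\pi-u|\qquad(|\pi|\le\kappa,\ p_i+r_nu\in Q_i). \tag{16}$$

Apply Proposition 2.2 to (15), on the product of the balls of radius $R$. We obtain $\bar h$ such that, with

$$\pi_i=\lambda_i^{-1}\nabla_{h_i}\phi(\bar h),\qquad\mu_i=\max_{|h_i|\le R}\big[\langle\pi_i,h_i\rangle-\ell_i(h_i)\big],$$

one has

$$\sum_{i\in I}\lambda_i\mu_i\le0. \tag{17}$$

Each $\mu_j$ is at least $-\Lambda$, so $\mu_i\le\Lambda/\lambda_i$. Also $\mu_i\ge|\pi_i|-b-\Lambda$. Therefore $|\pi_i|\le\kappa$.

*Step 4: the contradiction.* By (8),

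$$\ell_{i,n}(h_i)=\max_u\big[\langle u,h_i\rangle-D_{i,n}(u)-E_{i,n}(u)\big],$$

where $u$ ranges over $(Q_i-p_i)/r_n$ and

$$E_{i,n}(u)=r_n^{-2}\big[c_i(x,p_i+r_nu)-c_i(x,p_i)-r_n\langle s_i,u\rangle\big]\ge0 .$$

The sum $D_{i,n}+E_{i,n}$ is convex. The minimax theorem and (16) give

$$\max_{|h_i|\le R}\big[\langle\pi_i,h_i\rangle-\ell_{i,n}(h_i)\big]=\min_u\big[R|\pi_i-u|+D_{i,n}(u)+E_{i,n}(u)\big]\ge D_{i,n}(\pi_i).$$

Thus $\limsup_nD_{i,n}(\pi_i)\le\mu_i$.

Finally, take the points $\beta_n\in A$ associated with $(\bar h,0)$. Then $\lambda^{\beta_n}\to\lambda$, and $u_i^n=(p_i^{\beta_n}-p_i)/r_n\to\pi_i$ by (3). Since $x\in W$, inequality (14) for $\mathcal L_{\beta_n}$ applies at $x$. For large $n$ it gives

$$\delta\le r_n^{-2}\big[\mathcal L_{\beta_n}(x_n)-\mathcal L_{\beta_n}(x)\big]=\sum_{i\in I}\lambda_i^{\beta_n}D_{i,n}(u_i^n).$$

By the uniform Lipschitz bound and (17), the upper limit of the right side is at most $0$. This contradiction proves the theorem. □

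We return to $(P_w)$. To allow several objectives and constraints, write

$$F=F_1\times\dots\times F_l,\qquad G=F_{l+1}\times\dots\times F_k,$$

$$Y^+=K_1\times\dots\times K_l,\qquad Z^+=K_{l+1}\times\dots\times K_k,$$

where $F_i$ has values in a Euclidean space $Y_i$ and $K_i\subset Y_i$ is a closed convex cone. Every problem $(P_w)$ has this form with $l=1$ and $k=2$. The case $k=l$ is the unconstrained problem.

**Theorem 2.** *Let $X$ be separable, and let $F_1,\dots,F_k$ be locally Lipschitz with nonempty compact convex values. For almost every $w\in Z$ there is a set $N_w\subset Y$ with $\mathcal H^{m-1}(N_w)=0$ and the following property.*

*Let $(x,y)$ be a weak local Pareto minimal point of $(P_w)$ such that $y\notin N_w$ and the sets $F_1(x),\dots,F_k(x)$ are round. Then there exist $y^*\in(Y^+)^\circ\setminus\{0\}$ and $z^*\in(Z^+)^\circ$ such that*

$$\begin{cases}0\in\partial\big(C_F(y^*,\cdot)+C_G(z^*,\cdot)\big)(x)\subset\partial C_F(y^*,\cdot)(x)+\partial C_G(z^*,\cdot)(x),\\[2pt] C_F(y^*,x)=\langle y^*,y\rangle,\qquad C_G(z^*,x)=\langle z^*,w\rangle .\end{cases}$$

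*Proof.* Let $(x,y)$ be a weak local Pareto minimal point of $(P_w)$ with round sets $F_i(x)$. Write $\alpha=(y,w)=(\alpha_1,\dots,\alpha_k)$, so that $\alpha_i\in F_i(x)+K_i$.

For $x'$ near $x$, the point $\alpha$ is not interior to $\prod_i(F_i(x')+K_i)$. Otherwise $x'$ would be feasible and $F(x')$ would meet $y-\operatorname{Int}Y^+$. By separation, there are an index $i$ and a unit vector $\nu$ with

$$\nu\in K_i^\circ,\qquad\langle\nu,\alpha_i\rangle\ge C_{F_i}(\nu,x'). \tag{18}$$

Let $J$ be the nonempty set of indices for which (18) has a unit solution when $x'=x$. Write $\alpha_i=z_i+\zeta_i$ with $z_i\in F_i(x)$ and $\zeta_i\in K_i$. Any such solution is an outer normal to $F_i(x)$ at $z_i$, so it is unique. Call it $\nu_i$. By compactness, if $x'$ is close to $x$, then a unit solution of (18) can exist only for $i\in J$, and it is close to $\nu_i$.

For $i\in J$, choose $e_i$ in a fixed countable dense subset of the unit sphere of $Y_i$, with $\langle\nu_i,e_i\rangle<-1/\sqrt2$. Use the coordinates $\alpha_i=s_i+\tau_ie_i$, $s_i\in e_i^\perp$, and put

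$$Q_i=\{q\in e_i^\perp:\ |q|\le1,\ q-e_i\in K_i^\circ\},\qquad c_i(x',q)=C_{F_i}(q-e_i,x').$$

Then

$$L_i(x',s_i)-\tau_i=\max_{q\in Q_i}\big[\langle q-e_i,\alpha_i\rangle-C_{F_i}(q-e_i,x')\big].$$

Every $\nu\in K_i^\circ$ close to $\nu_i$ is a positive multiple of some $q-e_i$ with $q\in Q_i$. By (18), $\max_{i\in J}[L_i(x',s_i)-\tau_i]\ge0$ for $x'$ near $x$. Equality holds at $x$, because $\alpha_i\in F_i(x)+K_i$.

So $x$ solves $(M_\alpha)$, with value $0$, on a ball $U$ taken from a fixed countable base and on which all $F_i$ are Lipschitz. The functions $c_i(x,\cdot)$ are elliptic by Proposition 2.1.

There are only countably many choices of $U$, $J$ and $(e_i)$. Each gives a function $\Phi$ and a null set $N$ as in Theorem 1. We regard them as defined on $Y\times Z$, independently of the blocks outside $J$. Apply Proposition 2.3 to each, with $e=(e_i)_{i\in J}$. Discard the union of the exceptional sets of $w$, and let $N_w$ be the union of the exceptional sets of $y$.

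If $w$ is not discarded and $y\notin N_w$, then Theorem 1 applies at $\alpha$. Put $(y^*,z^*)=\nabla\Phi(\alpha)$. Its components are $\lambda_i(p_i-e_i)\in K_i^\circ$ for $i\in J$ and $0$ otherwise, and $y^*\neq0$. Since

$$C_F(y^*,\cdot)+C_G(z^*,\cdot)=\sum_{i\in J}\lambda_ic_i(\cdot,p_i),$$

the inclusions follow from (10) and Clarke's sum rule. The two equalities follow from (9) and $\Phi(\alpha)=0$. □

A real-valued objective or inequality constraint $f$ enters as the round-valued factor $[f(x),f(x)+1]$ with the cone $\mathbb R_+$. An $\mathcal H^0$-null set is empty, so the case $m=1$ gives the following result for inclusion constraints of the kind studied in [5, 6].

**Corollary 1.** *Let $X$ be separable, let $f$ be real-valued and locally Lipschitz, and let the factors of $G$ be locally Lipschitz with round values. For almost every $w$, every local minimizer $x$ of $f$ subject to $w\in G(x)+Z^+$ admits $z^*\in(Z^+)^\circ$ such that*

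$$0\in\partial\big(f-C_G(z^*,\cdot)\big)(x),\qquad C_G(z^*,x)=\langle z^*,w\rangle .$$

The next examples test the hypotheses of Theorem 2. They have no constraints, and $Y=\mathbb R^2$, $Y^+=\{y:y_2\ge5|y_1|\}$.

**Example 3.1** (the exceptional set is needed). Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=1$, $\psi(1)=-2$ and $|\psi''|\le1$. For instance, multiply $1-3u$ by a sufficiently wide cutoff. For small $|x|$ and $|\theta|\le\pi$ put $\nu_\theta=(\sin\theta,-\cos\theta)$ and

$$k_x(\theta)=2-2\cos\theta+\begin{cases}x\,\psi(\theta/\sqrt x),&x>0,\\ x,&x\le0.\end{cases}$$

Since $k_x+k_x''>0$, there is a smooth round body $F(x)$ with $C_F(\nu_\theta,x)=k_x(\theta)$. The mapping $F$ is Lipschitz, because $\psi(u)-u\psi'(u)/2$ is bounded.

We have $k_x(0)\le0$ for $x\le0$ and $k_x(\sqrt x)<0$ for $x>0$. So $F(x)$ misses $-\operatorname{Int}Y^+$, and the pair $x=0$, $y=0$ is weakly Pareto minimal. The only unit normal to the disc $F(0)$ at $0$ is $\nu_0$, and $C_F(\nu_0,x)=x$. The rule fails.

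**Example 3.2** (the circumscribed ball is needed). Let $F(x)$ be the sum of $\mathbb B$ and the segment joining $(-1,|x|)$ to $(1,-x)$. Every boundary point has an inscribed ball, and $C_F((0,-1),x)=1+x$.

Let $y=(s,-1)$ with $-1<s<0$. For $0<x\le|s|$,

$$C_F((-x,-1),x)=\sqrt{1+x^2}\le\langle(-x,-1),y\rangle .$$

For $x\le0$ the corresponding inequality holds in the direction $(0,-1)$. Hence $(0,y)$ is a weak local Pareto minimal point. The only unit normal at $y$ is $(0,-1)$, so the rule fails on a whole segment of values.

**Example 3.3** (the inscribed ball is needed). Remove from $[0,1]$ all intervals $(j2^{-n},(j+n^{-2})2^{-n})$, $j\in\mathbb Z$, $n\ge2$. The remaining set $S$ has positive measure. The function $V(a)=\int_0^ad(u,S)^{1/2}\,du$ is of class $C^1$, and $V'=0$ on $S$. An interval of length $u\in[2^{1-n},2^{2-n})$ contains one of the listed intervals of length $n^{-2}2^{-n}$. Hence $V(s+u)-V(s)\ge3u^2$ for small $u>0$.

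For $|t|<1/100$ put

$$g_t(h)=h^2+\max\{-8t,\ t+4\sqrt t\,h,\ h\}\quad(t\ge0),\qquad g_t=g_0-3t\quad(t<0).$$

For $t>0$ the middle term is maximal only when $|h|\le3\sqrt t$, so $g_t(h)$ is $8$-Lipschitz in $t$. Completing squares gives $\min g_t=-3t$ and $g_t(h)\ge\max\{h,-3h^2\}$. Define the locally Lipschitz mapping

$$F(a,t)=(a,V(a))+\{(h,\eta):\ g_t(h)\le\eta\le1-h^2\}.$$

Its values are compact intersections of finitely many parabolic regions, so every boundary point has a circumscribed ball.

For $s\in S$ and $a$ near $s$, the estimates above give $V(a)+g_t(s-a)\ge V(s)$. Since $g_t$ is $5$-Lipschitz on $[-2,2]$, the pair $x=(s,0)$, $y=(s,V(s))$ is a weak local Pareto minimal point. The normals at $y$ are the positive multiples of $(q,-1)$, $0\le q\le1$, and

$$C_F((q,-1),(a,t))=qa-V(a)+\gamma_q(t),\qquad\gamma_0(t)=3t,$$

with Lipschitz functions $\gamma_q$. Every generalized gradient at $(s,0)$ has first coordinate $q$, and for $q=0$ its second coordinate is $3$. The rule fails on a set of values of positive length.

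*Remark 3.1.* Theorem 2 cannot be obtained by verifying the Cl-property almost everywhere. With $F$ from Example 3.1, let $\tilde F(a,x)=F(x)+(a,x)$. Then $C_{\tilde F}(\nu_0,\cdot)\equiv0$, and the weak Pareto front is the line $y_2=0$. For $\theta\ne0$ and sufficiently small $x>0$, the gradient of $C_{\tilde F}(\nu_\theta,\cdot)$ at $(a,x)$ is the unit vector $\nu_\theta$. So the Cl-property fails at $(\nu_0,(a,0))$ for every $a$.

*Remark 3.2.* Separability cannot be weakened to the $w^*$-sequential compactness of the dual ball used in [10]. Take a Hilbert space with an orthonormal basis $(b_y)_{y\in\mathbb R^2}$. On small disjoint balls around the points $b_y$ use the mapping $x\mapsto y+F(\langle x,b_y\rangle-1)$, with $F$ from Example 3.1. Every $(b_y,y)$ is a weak local Pareto minimal point at which the rule fails.

## 4. APPLICATION

We first consider the semi-infinite, or robust, program

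$$(P^*):\quad\begin{cases}\min\ \max_{u\in Q_0}\,[g_0(x,u)+\langle s_0,u\rangle],\\ \text{subject to } g_i(x,u)+\langle s_i,u\rangle\le\tau_i\ \text{ for all }u\in Q_i,\quad i=1,\dots,k.\end{cases}$$

The sets $Q_i\subset\mathbb R^{d_i}$ are nonempty, compact and convex. Each $g_i(\cdot,u)$ is locally Lipschitz on the separable Banach space $X$, uniformly for $u\in Q_i+\mathbb B$. Each $g_i(x,\cdot)$ is of class $C^2$ on $\mathbb R^{d_i}$ with negative definite Hessian. An ordinary Lipschitz function corresponds to $d_i=0$. No semicontinuity of $\partial_xg_i$ with respect to $u$ is assumed.

**Theorem 3.** *For almost every $(s_0,\dots,s_k,\tau_1,\dots,\tau_k)$, every local solution $x$ of $(P^*)$ admits $\lambda_1,\dots,\lambda_k\ge0$ such that*

$$\begin{cases}0\in\partial\Big(g_0(\cdot,u_0)+\sum_{i=1}^k\lambda_ig_i(\cdot,u_i)\Big)(x),\\[2pt] \lambda_i\big(g_i(x,u_i)+\langle s_i,u_i\rangle-\tau_i\big)=0,\quad i=1,\dots,k,\end{cases}$$

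*where $u_i$ is the maximizer of $g_i(x,\cdot)+\langle s_i,\cdot\rangle$ on $Q_i$.*

*Proof.* Put $c_i=-g_i$, $i=0,\dots,k$, and let $\tau_0$ be the objective value at $x$. Then $x$ solves $(M_\alpha)$, with value $0$, on a ball from a countable base. For each such ball, apply Theorem 1 and Proposition 2.3, taking the $\tau_0$-axis as $Y$. For almost every value of the other parameters no $\tau_0$ is exceptional. Thus (9) and (10) hold with $\lambda_0>0$. Divide the Lagrangian by $-\lambda_0$. □

So, generically, each local solution is a Kuhn–Tucker point of the finite program in which the worst cases $u_i$ are frozen. For $k=0$, every local minimizer of the maximum function yields a game-stationary point in the terminology of [13], with Clarke's gradient in $x$.

The product form of Theorem 2 also applies to control problems. Let $\Gamma_0,\dots,\Gamma_{T-1}:\mathbb R^n\rightrightarrows\mathbb R^n$ be locally Lipschitz with round values, and let $H_j(x,p)=C_{\Gamma_j}(p,x)$. Given $x_0$, $x_T$ and locally Lipschitz functions $f_j$, consider

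$$\min\sum_{j=1}^{T-1}f_j(x_j)\quad\text{subject to}\quad x_{j+1}+w_j\in\Gamma_j(x_j),\quad j=0,\dots,T-1.$$

**Theorem 4.** *For almost every $(w_0,\dots,w_{T-1})$, every locally optimal trajectory admits $p_1,\dots,p_T\in\mathbb R^n$ such that*

$$\begin{cases}p_j\in\partial\big(H_j(\cdot,p_{j+1})-f_j\big)(x_j),&j=1,\dots,T-1,\\ \langle p_{j+1},x_{j+1}+w_j\rangle=H_j(x_j,p_{j+1}),&j=0,\dots,T-1.\end{cases}$$

*Proof.* Apply Corollary 1 with $Z^+=\{0\}$ and the factors $\Gamma_j(x_j)-x_{j+1}$, and write $z^*=(p_1,\dots,p_T)$. Up to a constant, $C_G(z^*,\cdot)-\sum_jf_j$ is the sum of the functions

$$H_j(x_j,p_{j+1})-f_j(x_j)-\langle p_j,x_j\rangle$$

of the separate variables $x_j$. The sum rule gives the first line. The equality $C_G(z^*,x)=\langle z^*,w\rangle$, together with feasibility, gives the second. □

The adjoint inclusion involves only the partial generalized gradient of the Hamiltonian at the costate itself.
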